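\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem*{problem*}{Problem Statement}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\fin}{\hfill$\triangledown$}

\title{Fast local controllers decouple the trajectories of genetic circuits from translational resource competition up to capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Genes that draw on common pools of translational resources interact in ways that their designer did not prescribe. Local sequestration controllers are known to remove the effect of these interactions at steady state, under conditions that exclude feedback loops in the prescribed regulation. We give the same controller a short-lived sensor, so that it regulates the production rate of a protein instead of its level, and show that it then restores entire trajectories for every Lipschitz regulation map. The model allows any number of pools, uncertain time-varying binding rates, and bounded host demand. It assumes that an mRNA acquires its resources in one step and releases them together, and that the controller and binding reactions are fast compared with the regulated proteins. In the limit of this timescale separation, a nominal trajectory is reproduced on a finite horizon if and only if its demand never exceeds the capacity of a pool. If it does, no controller acting on the mRNA levels, even a centralized one, can reproduce it. Strictly below capacity, the circuit also remains near asymptotically stable equilibria and cycles for all time. The proofs require neither monotonicity nor stability of the fast dynamics. For a single ribosome pool, the same capacity condition is exact in a stochastic model.
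\end{abstract}

\section{Introduction}

Large networks are usually designed one subsystem at a time, on the premise that subsystems affect each other only through the connections drawn by the designer. Shared resources break this premise. In a living cell, all genes are translated by the same ribosomes. Activating one gene therefore lowers the expression of the others, which can qualitatively change the response of a circuit \cite{Gyorgy,Qian2017}.

One remedy is to handle the competition at the level of the whole circuit, by choosing all parameters jointly \cite{Narter} or by regulating the resource supply centrally \cite{Darlington}. Another is to give each gene its own controller \cite{Huang,Jones,Chakravarty}, which keeps the design modular. The closest earlier work on the second approach is by Qian and Del Vecchio \cite{QD}. They introduced \emph{network disturbance decoupling} (NDD), meaning that steady state outputs are nearly unaffected by unintended interactions, and gave sufficient conditions for it. These require monotone or near-monotone subsystems, a static and cooperative unintended interaction, prescribed interactions without feedback loops and, in general, a hierarchy of controller gains. They left open the cases of feedback loops, multistability, and unintended interactions with dynamics. Switches \cite{Gardner} and oscillators \cite{Elowitz} are thus outside their theory.

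Time-varying operation is incompletely understood even for one gene. A recent survey \cite{DV26} notes that tracking results for quasi-integral controllers are available only for linearized models. Recent global results on antithetic feedback \cite{Briat}, such as boundedness \cite{Wafi} and stability for first-order plants \cite{Jongeneel}, concern one loop with a linear plant and a constant reference.

We treat the three open cases of \cite{QD} for genetic circuits, after one change to the subsystem: the protein that drives the controller is made short-lived. The controller and binding reactions then run on a single fast timescale $\eps$, with no further ordering of their rates. The unintended interaction is a binding network with any number of pools, in which an mRNA acquires its resources in one step and releases them together. We prove the following for every Lipschitz prescribed interaction map.
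\begin{enumerate}
\item As $\eps\to0$, the local controllers reproduce a nominal trajectory on a finite horizon if and only if its demand stays within the capacity of every pool. The same condition is necessary for any controller acting on the mRNA levels. In this limit, modular design therefore loses nothing against centralized design (Theorem~\ref{thm:main}).
\item Strictly below capacity, the circuit stays near the asymptotically stable sets of the nominal network for all time. This covers the states of a multistable circuit and the cycles of an oscillator (Theorem~\ref{thm:attr}).
\item For the single-pool translation law of \cite{QD} and bounded regulation maps, the capacity condition remains exact when the reactions are stochastic (Theorem~\ref{thm:stoch}).
\end{enumerate}

The fast dynamics can be unstable, so the argument does not use singular perturbation theory. Instead, each controller stores the production that has been requested but not yet delivered, and it suffices to bound this backlog. We do so by showing that mass-action competition acts as a max-weight scheduler whose weights are the logarithms of the backlogs.

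Several ingredients have precedents. A sequestration controller for the production rate of one gene was built in \cite{Agrawal}, and translation was viewed as a queue in \cite{Mather}. Max-weight scheduling is due to \cite{TE}, and its approximation by random access was developed in \cite{JW,SS,BF}. Our Lyapunov function combines that idea with the free energies used for reaction networks \cite{HJ} and loss networks \cite{ZZ}. Lemma~\ref{lem:sq} uses the same type of auxiliary function as \cite[Lemma 5]{Wafi}.

Section~\ref{sec:mot} explains why the sensor is changed, and Section~\ref{sec:prob} states the model. Section~\ref{sec:main} contains the main results. Section~\ref{sec:one} treats the single-pool model. Section~\ref{sec:ex} returns to the example and tests the limits of the assumptions.

\section{Motivating example}\label{sec:mot}

Consider $N$ genes with mRNA concentrations $m_i$ and protein concentrations $p_i$. A standard model of their competition for one pool of ribosomes is \cite{Qian2017,QD}
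\begin{equation}\label{eq:static}
\dot p_i=T_i-\delta p_i,\qquad T_i=\frac{\alpha_i\,m_i/\kappa_i}{1+\sum_j m_j/\kappa_j},
\end{equation}
where $T_i$ is the translation rate and all parameters are positive. The controller built in \cite{Huang} and analyzed in \cite{QD} adds a small RNA (sRNA) $s_i$, which is transcribed in proportion to the protein and annihilates the mRNA:
\begin{equation}\label{eq:old}
\eps\dot m_i=\beta_ip_i^*-\lambda_im_is_i-\eps\delta_0m_i,\qquad
\eps\dot s_i=\beta_ip_i-\lambda_im_is_i-\eps\delta_0s_i .
\end{equation}
Here $p_i^*$ is the set-point and $\eps$ is small.

This controller does not decouple transients, however light the steady state demand is. Take $N$ identical genes with zero initial state and a constant set-point $p^*>0$. For $0<t\le p^*/(2\alpha)$ we have $p\le p^*/2$, and hence
\[
m\ge m-s\ge \frac{\beta p^*}{2\eps\delta_0}\,(1-e^{-\delta_0t}).
\]
For a gene in isolation, it follows that $p(t)\to\alpha(1-e^{-\delta t})/\delta$ as $\eps\to0$. When the genes share the pool, $\sum_iT_i\le\alpha$, so by symmetry each reaches at most $1/N$ of this value. The cause is that any gene below its set-point asks for the entire pool.

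We therefore let the sRNA be transcribed in proportion to a sensor protein $q_i$ that is translated together with $p_i$ but degraded quickly. The sensor then reports $T_i$ rather than $p_i$, and the reference becomes a requested production rate $r_i$. If every request were met, a circuit with regulation $r=G(p)$ would obey
\begin{equation}\label{eq:ideal}
\dot{\bar p}=G(\bar p)-\delta\bar p,
\end{equation}
which is the model commonly used to design switches and oscillators \cite{BFS}. The question is when the competing controllers achieve this.

\section{Problem formulation}\label{sec:prob}

\noindent\textbf{Notations:} We write $|\cdot|$ for the vector $\infty$-norm and $\dist$ for the associated distance to a set. For $u\in\mathbb R$, let $[u]_+=\max(u,0)$ and $[u]_-=\max(-u,0)$. Vector inequalities are componentwise, and $0\log0=0$. Differential equations and inequalities are understood almost everywhere.\fin

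\medskip
The perturbed network $\mathcal N$ has $N$ subsystems. Subsystem $i$ consists of a process driven by a production rate $T_i\ge0$ and a local controller that receives a demand $r_i\ge0$. We stack the process states and write
\begin{equation}\label{eq:proc}
\dot x=F(x)+BT,\qquad r=G(x),
\end{equation}
where $G$ is the prescribed interaction map. The \emph{nominal network} $\mathcal N_0$ is the one in which every demand is met:
\begin{equation}\label{eq:nom}
\dot{\bar x}=F(\bar x)+BG(\bar x).
\end{equation}

\begin{assumption}\label{as:proc}
(Processes and prescribed interactions). The state $x$ evolves in a closed set $\mathcal X\subseteq\mathbb R^n$ that is positively invariant for all inputs $T\ge0$. The maps $F$ and $G\ge0$ are globally Lipschitz on $\mathcal X$, and $B$ has full column rank.\fin
\end{assumption}

\noindent There is no condition on the signs or the loops of $G$. The circuit \eqref{eq:ideal} corresponds to $\mathcal X=\mathbb R^N_{\ge0}$, $F(x)=-\delta x$ and $B=I$.

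For $\eps\in(0,1]$ and constants $\gamma_i,\delta_0>0$, the controller of subsystem $i$ is
\begin{equation}\label{eq:ctrl}
\begin{aligned}
\eps\dot m_i&=\beta_ir_i-\lambda_im_is_i-f_i+g_i-\eps\delta_0m_i,\\
\eps\dot s_i&=\beta_iq_i-\lambda_im_is_i-\eps\delta_0s_i,\\
\eps\dot q_i&=\gamma_i(T_i-q_i).
\end{aligned}
\end{equation}
The sensor $q_i$ is measured in units of production rate. The terms $f_i$ and $g_i$ are the rates at which the mRNA binds and releases resources.

The unintended interaction is a binding network with $K$ pools of sizes $R_k>0$ and $J\ge N$ mRNA species. The species $j>N$ belong to the host. Species $j$ forms a complex $c_j$ with $a_{kj}$ units of pool $k$, where the $a_{kj}$ are non-negative integers and every species uses some pool. With $w_k$ the free fraction of pool $k$,
\begin{equation}\label{eq:res}
\eps\dot c_j=f_j-g_j,\qquad f_j=\kappa_j^+m_j\prod_kw_k^{a_{kj}},\qquad g_j=\kappa_j^-c_j,\qquad w_k=1-\frac1{R_k}\sum_ja_{kj}c_j .
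\end{equation}
Release includes both dissociation and completed translation. The production rates are
\begin{equation}\label{eq:T}
T_i=\theta_ic_i+\eps\dot v_i,\qquad i\le N,
\end{equation}
with constants $\theta_i>0$. The usual enzymatic model has $v_i=0$. The term $v_i$ accommodates elongation, as explained in Remark~\ref{rem:elong}. For one pool, with $a_{1j}=1$ and $v=0$, setting \eqref{eq:res} to steady state gives the translation law in \eqref{eq:static}.

\begin{assumption}\label{as:unc}
(Uncertainty). There is a constant $\Gamma\ge1$, independent of $\eps$, such that:
\begin{enumerate}
\item[(i)] $\beta_i,\lambda_i,\kappa_j^+,\kappa_j^-$ are measurable signals with values in $[1/\Gamma,\Gamma]$, and the host levels $m_j$, $j>N$, are measurable signals with values in $[0,\Gamma]$;
\item[(ii)] $\beta_i$ is locally absolutely continuous, with $|\dot\beta_i|\le\delta_0\beta_i/2$;
\item[(iii)] $v_i$ is locally absolutely continuous, $|v_i|\le\Gamma$, and $0\le T_i\le\Gamma c_i$.\fin
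\end{enumerate}
\end{assumption}

\noindent These signals may depend on $\eps$ and on the state. The binding rates, sequestration rates and host levels may vary arbitrarily fast. The factor $\beta_i$ represents slow changes that affect both promoters of a subsystem, such as changes in DNA copy number.

We write $m=(m_1,\dots,m_N)$ and $z=(m,s,q,c)$. A \emph{trajectory} of $\mathcal N$ is a locally absolutely continuous solution $(x,z)$ of \eqref{eq:proc} and \eqref{eq:ctrl}--\eqref{eq:T} on $[0,\infty)$, with $x\in\mathcal X$, $z\ge0$ and $w\ge0$, for some signals satisfying Assumption~\ref{as:unc}. For given signals and $v=0$, every initial state obeying these constraints generates a trajectory. Indeed, the constraints are positively invariant, and boundedness of $c$ and $T$ rules out finite escape.

\begin{remark}\label{rem:elong}
Suppose that a complex passes through finitely many internal states at constant rates, holding the same resources, and can fall apart from each of them at a positive rate. Its state vector obeys $\eps\dot{\mathbf c}=H\mathbf c+f\mathbf e_1$, where $H$ is Metzler and $\mathbf 1^\top H<0$. Let $T=h^\top\mathbf c$ with $h\ge0$, and suppose that a productive state is reachable. Then \eqref{eq:res}, \eqref{eq:T} and the bounds on $\kappa^-$, $v$ and $T$ hold with
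\[
c=\mathbf 1^\top\mathbf c,\qquad g=-\mathbf 1^\top H\mathbf c,\qquad
\theta=\frac{h^\top H^{-1}\mathbf e_1}{\mathbf 1^\top H^{-1}\mathbf e_1},\qquad v=(h-\theta\mathbf 1)^\top H^{-1}\mathbf c .
\]
The model thus includes multi-step elongation with drop-off.\fin
\end{remark}

\begin{definition}\label{def:ndd}
(Trajectory NDD). Let $\bar x$ solve \eqref{eq:nom} and let $t_f>0$. The network $\mathcal N$ has the \emph{trajectory NDD property} along $\bar x$ on $[0,t_f]$ if the following holds. For all $Z,\mu>0$ there is $\eps^*>0$ such that every trajectory with $\eps\le\eps^*$, $x(0)=\bar x(0)$ and $|z(0)|\le Z$ satisfies $\max_{t\le t_f}|x(t)-\bar x(t)|\le\mu$.\fin
\end{definition}

\begin{definition}\label{def:att}
(Attainability). The solution $\bar x$ is \emph{attainable} on $[0,t_f]$ if, when \eqref{eq:ctrl} is discarded and $m_1,\dots,m_N$ are treated as free non-negative inputs, some sequence of trajectories with $\eps\to0$ has $x\to\bar x$ uniformly on $[0,t_f]$.\fin
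\end{definition}

\noindent Attainability is necessary for the success of any controller that acts on the mRNA levels. This includes centralized controllers that know all parameters and all future signals.

\begin{problem*}
Determine the nominal trajectories along which $\mathcal N$ has the trajectory NDD property, and compare them with the attainable ones. Determine also when the long-term behavior of $\mathcal N_0$ is retained.\fin
\end{problem*}

\section{Network disturbance decoupling with multiple resource pools}\label{sec:main}

The answers are expressed through the \emph{load} of a demand $r\ge0$,
\begin{equation}\label{eq:load}
\rho(r):=\max_k\frac1{R_k}\sum_{i\le N}\frac{a_{ki}r_i}{\theta_i}.
\end{equation}
It is the largest fraction of a pool that must be occupied to deliver $r$. Let $\bar R=\max_kR_k$. Since every species uses some pool, $c_j\le\bar R$ and $r_i\le\theta_i\bar R\rho(r)$.

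Assumptions~\ref{as:proc} and~\ref{as:unc} are in force throughout this section. The letter $C$ denotes positive constants that may change from line to line. Unless stated otherwise, they depend only on the model constants and on a bound $Z$ for $|s(0)|$ and $|q(0)|$. They never depend on $\eps$ or on the uncertain signals. In Lemmas~\ref{lem:sq} and~\ref{lem:drift} and Proposition~\ref{prop:wind}, the demand $r(t)\ge0$ may be any locally bounded measurable signal.

\subsection{Technical background: The backlog of a controller}

The sensor and the sRNA stay bounded whatever the demand is.

\begin{lemma}\label{lem:sq}
We have $|s(t)|,|q(t)|\le C$ for all $t\ge0$. Moreover, there is a constant $Z_0$, independent of the initial state and of $\eps$, such that $|s(t)|,|q(t)|\le Z_0$ for all large $t$.\fin
\end{lemma}

\noindent The proof is in Section~\ref{app:sq}. We define the \emph{backlog} of controller $i$ as
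\[
b_i:=\frac{m_i+c_i-s_i}{\beta_i}-\frac{q_i}{\gamma_i}.
\]
The sequestration and binding terms cancel in its derivative, which leaves
\begin{equation}\label{eq:b}
\eps\dot b_i=r_i-T_i-\eps e_i,\qquad
e_i:=\delta_0\frac{m_i-s_i}{\beta_i}+\frac{\dot\beta_i}{\beta_i^2}(m_i+c_i-s_i).
\end{equation}
By Lemma~\ref{lem:sq} and Assumption~\ref{as:unc},
\begin{equation}\label{eq:be}
\Big|b_i-\frac{m_i}{\beta_i}\Big|\le C,\qquad \frac{\delta_0}{2\Gamma}m_i-C\le e_i\le C(1+m_i).
\end{equation}

\begin{lemma}\label{lem:comp}
Let $\bar x$ solve \eqref{eq:nom}, and put $D:=|x+\eps Bb-\bar x|$. Along every trajectory,
\[
\big|\,|x-\bar x|-D\,\big|\le C\eps(1+|m|),\qquad \dot D\le CD+C\eps(1+|m|).
\]
\end{lemma}

\begin{proof}
The first bound follows from \eqref{eq:be}. By \eqref{eq:proc} and \eqref{eq:b}, the derivative of $x+\eps Bb$ is $F(x)+BG(x)-\eps Be$. Subtracting \eqref{eq:nom}, and using the Lipschitz property, the first bound and \eqref{eq:be}, gives the second.
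\end{proof}

\noindent Decoupling therefore only requires that the mRNA levels remain small compared with $1/\eps$. They do not have to converge.

\subsection{Conditions on the demand that prevent windup}

By \eqref{eq:be}, there is a constant $L$, of the same kind as $C$, such that $\xi_i:=b_i+v_i+L$ satisfies
\begin{equation}\label{eq:xi}
1+\frac{m_i}{\beta_i}\le\xi_i\le\frac{m_i}{\beta_i}+2L,\qquad
\eps\dot\xi_i=r_i-\theta_ic_i-\eps e_i .
\end{equation}
Let $\xi=(\xi_1,\dots,\xi_N)$ and define
\begin{equation}\label{eq:V}
V:=V_0+\sum_{i\le N}\frac{\xi_i\log\xi_i-\xi_i}{\theta_i}
+\Gamma\Big[\sum_kR_k(w_k\log w_k-w_k)-\sum_{i\le N}c_i\log\xi_i\Big].
\end{equation}
The bracket is at most $C(1+\log|\xi|)$ in absolute value. We can thus choose the constant $V_0$ so that
\begin{equation}\label{eq:Vb}
C^{-1}|\xi|\log|\xi|\le V\le C(1+|\xi|\log|\xi|).
\end{equation}
The following estimate is the main technical step.

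\begin{lemma}\label{lem:drift}
Along every trajectory, $V$ is continuous on $[0,\infty)$ and locally absolutely continuous on $(0,\infty)$. Let $\bar a=\max_{k,j}a_{kj}/R_k$. At almost every time at which $\rho(r)\le2$,
\begin{equation}\label{eq:drift}
\eps\dot V\le C+\Big(N\bar R\,[\rho(r)-1]_+-\frac{[1-\rho(r)]_+}{\bar a}\Big)\log|\xi| .
\end{equation}
\end{lemma}

\noindent The proof is in Section~\ref{app:drift}. It treats $-\log w_k$ as the price of pool $k$, that is, as a dual variable for the linear program that maximizes $\sum_ic_i\log\xi_i$ subject to the pool constraints. The dissipation of the binding reactions covers the duality gap up to a bounded error.

\begin{proposition}\label{prop:wind}
Let $\eta\in(0,1)$. If $|z(0)|\le Z$ and $\rho(r(t))\le1-\eta$ on $[0,t_1]$, then
\[
|z(t)|\le C_\eta,\qquad \Big|\int_{t_0}^{t}(T-r)\Big|\le C_\eta\,\eps\,(1+t-t_0)\qquad\text{for }0\le t_0\le t\le t_1,
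\]
where $C_\eta$ depends only on $\eta$, $Z$ and the model constants. If $\rho(r(t))\le1-\eta$ for all $t$, then $|z(t)|\le Z_\eta$ for all large $t$, with $Z_\eta$ independent of the initial state and of $\eps$.\fin
\end{proposition}

\begin{proof}
By \eqref{eq:Vb} and \eqref{eq:drift}, there is $V^*$ such that $\eps\dot V\le-1$ whenever $V\ge V^*$. Hence $V\le\max(V(0),V^*)$. This bounds $\xi$ and thus $m$, while $s$, $q$ and $c$ are already bounded. Integrating \eqref{eq:b} gives the second estimate. For the last claim, restart the trajectory at a time when $|s|,|q|\le Z_0$. Then $V^*$ depends only on $\eta$ and the model constants, and $V\le V^*$ after a finite time.
\end{proof}

\subsection{NDD for networks with arbitrary prescribed interactions}

\begin{theorem}\label{thm:main}
Consider the network \eqref{eq:proc}, \eqref{eq:ctrl}--\eqref{eq:T} under Assumptions~\ref{as:proc} and~\ref{as:unc}. For a solution $\bar x$ of \eqref{eq:nom} and $t_f>0$, the following are equivalent:
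\begin{enumerate}
\item[(i)] $\rho(G(\bar x(t)))\le1$ for all $t\in[0,t_f]$;
\item[(ii)] $\mathcal N$ has the trajectory NDD property along $\bar x$ on $[0,t_f]$;
\item[(iii)] $\bar x$ is attainable on $[0,t_f]$.
\end{enumerate}
Under (i), the error $\max_{t\le t_f}|x(t)-\bar x(t)|$ is $O(1/\log(1/\eps))$ as $\eps\to0$, uniformly over trajectories with $x(0)=\bar x(0)$ and $|z(0)|\le Z$. It is $O(\eps)$ if the inequality in (i) is strict on $[0,t_f]$.\fin
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). Here $C$ may also depend on $t_f$ and on the bound for $|z(0)|$. Take $\eps$ small, and put $\omega=\log(1/\eps)\ge1$ and $U=\eps V/\omega$. Either $|\xi|\le\eps^{-1/2}$ or $\log|\xi|\ge\omega/2$. So \eqref{eq:xi} and \eqref{eq:Vb} give
\begin{equation}\label{eq:mU}
\eps(1+|m|)\le C\eps|\xi|\le C(\sqrt\eps+U)\le C(\omega^{-1}+U).
\end{equation}
Let $t_1$ be the first time at which $\eps|\xi|=1$ or $\rho(r)=2$, with $t_1=t_f$ if this does not happen before $t_f$. On $[0,t_1]$ we have $\log|\xi|\le\omega$. Since $\rho\circ G$ is Lipschitz, (i), Lemma~\ref{lem:comp} and \eqref{eq:mU} imply
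\begin{equation}\label{eq:over}
[\rho(r)-1]_+\le C|x-\bar x|\le C(D+U+\omega^{-1}).
\end{equation}
Lemmas~\ref{lem:comp} and~\ref{lem:drift} now yield
\[
\dot D+\dot U\le C(D+U)+C\omega^{-1}\quad\text{on }[0,t_1],\qquad D(0)+U(0)\le C\eps .
\]
By Gronwall's inequality, $D+U\le C/\omega$ on $[0,t_1]$. For small $\eps$, \eqref{eq:mU} and \eqref{eq:over} then give $\eps|\xi|<1$ and $\rho(r)<2$ at $t_1$. Hence $t_1=t_f$, and $|x-\bar x|\le C/\omega$ on $[0,t_f]$.

Suppose that (i) is strict. By the convergence just proved, there is $\eta>0$ such that $\rho(r(t))\le1-\eta$ on $[0,t_f]$ for all small $\eps$. Proposition~\ref{prop:wind} gives $|m|\le C_\eta$. Lemma~\ref{lem:comp} and Gronwall's inequality then give an error $O(\eps)$.

(ii)$\Rightarrow$(iii). Use as inputs the mRNA levels that \eqref{eq:ctrl} generates.

(iii)$\Rightarrow$(i). Fix $0\le t'<t''\le t_f$. Along the sequence in Definition~\ref{def:att},
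\[
B\int_{t'}^{t''}T=x(t'')-x(t')-\int_{t'}^{t''}F(x)\ \longrightarrow\ B\int_{t'}^{t''}G(\bar x).
\]
Since $B$ has full column rank, $\int T\to\int G(\bar x)$. On the other hand, \eqref{eq:T} and $w_k\ge0$ give
\[
\sum_{i\le N}\frac{a_{ki}}{\theta_i}\int_{t'}^{t''}T_i\le R_k(t''-t')+C\eps .
\]
Let $\eps\to0$. Because the interval is arbitrary and $G(\bar x(\cdot))$ is continuous, (i) follows.
\end{proof}

\begin{remark}
For each pool, condition (i) is additive over the subsystems. A new circuit can therefore be added to a cell without changing the limiting behavior of any circuit exactly when the summed nominal demands fit in the pools. The controller rates, the binding rates and the host levels do not enter this test. They only affect how small $\eps$ must be.\fin
\end{remark}

We next consider the infinite horizon. Stability is meant relative to $\mathcal X$. Since the phase of an oscillator may drift, we measure the distance to a set.

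\begin{theorem}\label{thm:attr}
Under Assumptions~\ref{as:proc} and~\ref{as:unc}, let $\mathcal A$ be a compact, invariant, asymptotically stable set of $\mathcal N_0$, and let $\mathcal K$ be a compact subset of its region of attraction. Suppose that $\rho\circ G<1$ on $\mathcal A$ and along every nominal trajectory starting in $\mathcal K$. Then for all $Z,\mu>0$ there are $\eps^*,t^*>0$ such that every trajectory with $\eps\le\eps^*$, $x(0)\in\mathcal K$ and $|z(0)|\le Z$ satisfies
\[
\dist(x(t),\mathcal A)\le\mu\qquad\text{for all }t\ge t^* .
\]
If $\mathcal A$ is locally exponentially stable, then $\limsup_{t\to\infty}\dist(x(t),\mathcal A)=O(\eps)$, uniformly over these trajectories.\fin
\end{theorem}

\begin{proof}
Let $\varphi_t$ be the flow of \eqref{eq:nom}. We enlarge $\mathcal K$ by the closed $\mu_0$-neighborhood of $\mathcal A$ in $\mathcal X$. By stability, the hypotheses still hold if $\mu_0$ is small. Attraction is uniform on $\mathcal K$, so $\varphi_t(\mathcal K)\subseteq\mathcal K$ for large $t$. Hence $\mathcal O=\bigcup_{t\ge0}\varphi_t(\mathcal K)$ is compact. Choose $\eta,\mu_1>0$ such that $\rho\circ G\le1-\eta$ within distance $\mu_1$ of $\mathcal O$. We may assume $\mu\le\min(\mu_0,\mu_1)$. Choose $t^*>0$ such that $\varphi_t(\mathcal K)$ lies within $\mu/2$ of $\mathcal A$ for all $t\ge t^*$.

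Let $t_1\le\infty$ be the first time at which $\dist(x,\mathcal O)=\mu_1$. Up to time $t_1$, Proposition~\ref{prop:wind} gives $|m|\le C_\eta$. By Lemma~\ref{lem:comp} and Gronwall's inequality, there is $C'$, independent of $\eps$ and $t_1$, such that
\begin{equation}\label{eq:shadow}
|x(t)-\varphi_{t-t_0}(x(t_0))|\le C'\eps\,e^{C'(t-t_0)}\qquad\text{for }0\le t_0\le t\le t_1 .
\end{equation}
Take $\eps^*$ with $C'\eps^*e^{2C't^*}\le\mu/2$. Suppose that $lt^*\le t_1$ and $x(lt^*)\in\mathcal K$, as is true for $l=0$. By \eqref{eq:shadow}, $x$ stays within $\mu/2<\mu_1$ of $\mathcal O$ from time $lt^*$ to time $\min(t_1,(l+2)t^*)$. Hence $t_1>(l+2)t^*$. Moreover, $\dist(x,\mathcal A)\le\mu$ on $[(l+1)t^*,(l+2)t^*]$, and in particular $x((l+1)t^*)\in\mathcal K$. Induction on $l$ proves $t_1=\infty$ and the first claim.

Under exponential stability, there is $t_2>0$ such that $\varphi_{t_2}$ at least halves the distance to $\mathcal A$ on some neighborhood of $\mathcal A$. Fix $\mu$ so that $x$ eventually stays in this neighborhood. For large $t$, \eqref{eq:shadow} gives
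\[
\dist(x(t+t_2),\mathcal A)\le\tfrac12\dist(x(t),\mathcal A)+C'\eps e^{C't_2}.
\]
Taking the upper limit proves the second claim.
\end{proof}

\begin{corollary}\label{cor:global}
Let the nominal network be \eqref{eq:ideal}, with $\sup_p\rho(G(p))<1$, and suppose that it has a compact, invariant, globally asymptotically stable set $\mathcal A$. For each $\mu>0$ there is $\eps^*>0$ such that $\limsup_{t\to\infty}\dist(x(t),\mathcal A)\le\mu$ for all $\eps\le\eps^*$ and all initial states.\fin
\end{corollary}

\begin{proof}
Since $T$ is bounded, $x$ eventually stays in a fixed compact box $\mathcal K$. By Proposition~\ref{prop:wind}, eventually $|z|\le Z_\eta$. Apply Theorem~\ref{thm:attr} from such a time.
\end{proof}

\begin{remark}
In \cite{QD}, the perturbed network is compared with the same controlled subsystems in the absence of competition. Giving each subsystem private copies of the pools produces another network of our form, whose load is no larger. Our upper bounds apply to both networks, and hence to their difference. In particular, when $\mathcal A$ is a point, Corollary~\ref{cor:global} gives $\mu$-NDD in the sense of \cite{QD}, with feedback loops allowed in $G$.\fin
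\end{remark}

\section{Network disturbance decoupling with one pool and stochastic reactions}\label{sec:one}

We now use the translation law \eqref{eq:static} itself, in which binding has been eliminated. The controllers are \eqref{eq:ctrl} with $f_i=g_i=0$ and constant parameters, and $r=G(p)$. The nominal network is \eqref{eq:ideal}, and the load becomes
\[
\rho(r)=\sum_i r_i/\alpha_i .
\]

Since mRNAs are often present in few copies, we first consider the associated Markov chain \cite{AK}. The molecule counts are $m_i$, $s_i$, $q_i/\gamma_i$ and $p_i/\eps$, so only the long-lived protein is scaled to be abundant. The reactions, labeled by their propensities, are
\begin{equation}\label{eq:rx}
\begin{gathered}
\emptyset\xrightarrow{\beta_iG_i(p)/\eps}\mathrm m_i,\qquad
\emptyset\xrightarrow{\beta_iq_i/\eps}\mathrm s_i,\qquad
\mathrm m_i+\mathrm s_i\xrightarrow{\lambda_im_is_i/\eps}\emptyset,\qquad
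\emptyset\xrightarrow{T_i/\eps}\mathrm q_i+\mathrm p_i,\\
\mathrm q_i\xrightarrow{q_i/\eps}\emptyset,\qquad
\mathrm p_i\xrightarrow{\delta p_i/\eps}\emptyset,\qquad
\mathrm m_i\xrightarrow{\delta_0m_i}\emptyset,\qquad
\mathrm s_i\xrightarrow{\delta_0s_i}\emptyset .
\end{gathered}
\end{equation}
The drift of this chain is the deterministic model just described. We use the following pathwise bound, proved in Section~\ref{app:bar}.

\begin{lemma}\label{lem:bar}
Let $y(t)=y(0)+\int_0^t\psi+\nu(t)$, where $\psi$ is integrable and $|\nu|\le\bar\nu$. Suppose that $\psi\le\phi$ whenever $y>\bar y$, where $\phi\ge0$ is integrable. Then $y(t)\le\max(y(0),\bar y)+2\bar\nu+\int_0^t\phi$.\fin
\end{lemma}

\begin{theorem}\label{thm:stoch}
Let $G\ge0$ be bounded and Lipschitz, and let $\bar p$ solve \eqref{eq:ideal}. Start the chain \eqref{eq:rx} from a deterministic state with $|p(0)-\bar p(0)|\le\eps$ and $|m(0)|,|s(0)|,|q(0)|\le Z$. If $\rho(G(\bar p(t)))\le1$ on $[0,t_f]$, then
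\[
\mathbb E\sup_{t\le t_f}|p(t)-\bar p(t)|\le C\sqrt\eps ,
\]
where $C$ depends only on $Z$, $t_f$, $\bar p(0)$ and the model constants. Otherwise this expectation stays bounded away from zero as $\eps\to0$.\fin
\end{theorem}

\begin{proof}
Each reaction fires at most $C/\eps$ times in expectation on $[0,t_f]$. For mRNA transcription and for translation, this holds because $G$ and $T$ are bounded. It then holds for the decay of $\mathrm q_i$ and $\mathrm p_i$, since each decay removes a molecule that was translated or initially present. It holds for sRNA transcription, whose propensity is $\beta_i$ times that of sensor decay. Each remaining reaction removes an RNA molecule. Applied to the chain stopped after finitely many jumps, the same count excludes explosion.

The difference between the number of firings of a reaction and its integrated propensity is therefore a martingale with second moment at most $C/\eps$. Let $Y$ be one plus the largest absolute value taken by these martingales on $[0,t_f]$. Doob's inequality gives $\mathbb EY\le C\eps^{-1/2}$. Every fixed linear combination of molecule counts equals its initial value, plus the integral of its drift, plus a term bounded by $CY$. We now argue path by path.

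The drift of $q_i$ is negative when $q_i>\alpha_i$, so Lemma~\ref{lem:bar} gives $q_i\le CY$. Since $T_i\le\alpha_im_i/\kappa_i$, the drift of $\sigma_i:=s_i/\beta_i+q_i/\gamma_i$ is at most
\begin{equation}\label{eq:sig1}
\frac{m_i}{\eps}\Big(\frac{\alpha_i}{\kappa_i}-\frac{\lambda_is_i}{\beta_i}\Big)-\frac{\delta_0s_i}{\beta_i}.
\end{equation}
This is negative when $\sigma_i>\alpha_i/(\kappa_i\lambda_i)+\sup_tq_i/\gamma_i$. By Lemma~\ref{lem:bar}, $\sigma_i\le CY$.

The backlog $b_i=m_i/\beta_i-\sigma_i$ has drift $(r_i-T_i)/\eps-\delta_0(m_i-s_i)/\beta_i$. Put
\[
W=\sum_i\frac{b_i}{\alpha_i},\qquad X=\sum_i\frac{m_i}{\kappa_i},\qquad \chi=\max_i\frac{\kappa_i}{\alpha_i\beta_i}.
\]
Then $W\le\chi X$, $\sum_iT_i/\alpha_i=X/(1+X)$ and $(m_i-s_i)/\beta_i\ge b_i$. When $W>0$, the drift of $W$ is thus at most
\begin{equation}\label{eq:W}
\frac1\eps\Big(\rho(r)-1+\frac{\chi}{W}\Big)-\delta_0W .
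\end{equation}
By hypothesis, $\rho(r)-1\le C|p-\bar p|$. We apply Lemma~\ref{lem:bar} to $W$ with $\bar y=\eps^{-1/2}$, and use $|m|\le C([W]_++Y)$. This gives
\[
\eps|m(t)|\le C(\sqrt\eps+\eps Y)+C\int_0^t|p-\bar p| .
\]
Finally, $p_i+\eps b_i$ has drift $G_i(p)-\delta p_i-\eps\delta_0(m_i-s_i)/\beta_i$, and its martingale part is at most $C\eps Y$. Subtracting \eqref{eq:ideal} and using the bounds on $m$ and $\sigma$, we obtain
\[
|p(t)-\bar p(t)|\le C(\sqrt\eps+\eps Y)+C\int_0^t|p-\bar p| .
\]
Gronwall's inequality and the bound on $\mathbb EY$ prove the first claim.

For the converse, $\sum_iT_i/\alpha_i\le1$ implies that, for $t'<t''$,
\[
\mathbb E\sum_i\frac1{\alpha_i}\Big(p_i(t'')-p_i(t')+\delta\int_{t'}^{t''}p_i\Big)\le t''-t' .
\]
If the expected error tends to zero along a sequence $\eps\to0$, then $\int_{t'}^{t''}\rho(G(\bar p))\le t''-t'$ on every subinterval of $[0,t_f]$. Hence $\rho(G(\bar p))\le1$.
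\end{proof}

\begin{proposition}\label{prop:static}
The conclusions of Theorem~\ref{thm:stoch} also hold for the deterministic model of this section. For that model, Proposition~\ref{prop:wind} holds with $C_\eta=C/\eta$. The $O(\eps)$ bound of Theorem~\ref{thm:main}, Theorem~\ref{thm:attr} and Corollary~\ref{cor:global} hold as well.\fin
\end{proposition}

\begin{proof}
The first claim is the preceding proof without martingale terms. The bound $T_i\le\alpha_i$ and \eqref{eq:sig1} give Lemma~\ref{lem:sq}, and Lemma~\ref{lem:comp} follows with $c=0$. If $\rho(r)\le1-\eta$, then \eqref{eq:W} gives $\dot W\le-\delta_0W$ whenever $W\ge\chi/\eta$. Thus $W\le\max(W(0),\chi/\eta)$, and eventually $W\le\chi/\eta$. This gives Proposition~\ref{prop:wind}. The remaining proofs use only these facts and the boundedness of $T$.
\end{proof}

\section{Motivating example revisited}\label{sec:ex}

\subsection{Example: Constant demands, switches and oscillators}

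Consider again $N$ identical genes starting from zero, now with short-lived sensors and a constant demand $r$. By Proposition~\ref{prop:static}, each protein follows $r(1-e^{-\delta t})/\delta$ as $\eps\to0$ if and only if $Nr\le\alpha$. In this range, the limiting transient no longer depends on $N$.

For unequal constant demands, let $\vartheta_i$ be the fraction of the pool that gene $i$ needs. The sufficient condition of \cite[Proposition 1]{QD} for the controller \eqref{eq:old} is $\sum_{j\ne i}\vartheta_j/(1-\vartheta_j)<1$ for all $i$. It excludes, for instance, $\vartheta=(0.6,0.1)$. For the controller \eqref{eq:ctrl}, the exact condition for trajectory NDD is $\sum_i\vartheta_i\le1$.

Now let each gene $i$ be repressed by a gene $j(i)$, so that $G_i(p)=h_i/(1+p_{j(i)}^{n_i})$ with $n_i\ge1$. This describes any collection of toggle switches and repressilators in one cell. If $\sum_ih_i/\alpha_i<1$, every nominal trajectory is reproduced with error $O(\eps)$ on finite horizons. Moreover, Theorem~\ref{thm:attr} applies to each compact asymptotically stable invariant set, on any compact part of its region of attraction. The exact condition is weaker, since it involves only the summed demand along the trajectory. Genes that are active at different times can use the same share of the pool.

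\subsection{Example: Unstable fast dynamics}

In \eqref{eq:ctrl}--\eqref{eq:T}, take one gene, one pool and no host, with $a=R=\theta=\gamma=\kappa^\pm=1$, $v=0$, $\beta=\lambda=100$ and $r=1/2$. In the time $t/\eps$ and with $\eps=0$, the only equilibrium is $(m,s,q,c)=(1,\frac12,\frac12,\frac12)$. Its eigenvalues are the roots of
\[
2\zeta^4+307\zeta^3+1005\zeta^2+700\zeta+10^4 .
\]
The third Hurwitz determinant, $307\cdot1005\cdot700-2\cdot700^2-307^2\cdot10^4$, is negative. The equilibrium is therefore unstable, and Tikhonov's theorem \cite{Khalil} does not apply. The load is $1/2$, so Theorem~\ref{thm:main} still gives an error $O(\eps)$.

\subsection{Example: Resources acquired in two steps}

The assumption that resources are acquired in one step cannot simply be dropped. Let one mRNA bind a unit of a pool to form an inactive complex $d$, which must bind a second unit to become productive:
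\[
\eps\dot d=mw-d-dw,\qquad \eps\dot c=dw-c,\qquad w=1-d-2c,\qquad T=c .
\]
The demand $r=1/8$ can be met from every initial state. Indeed, for the constant input $m=3/4$, this planar system has negative divergence on the invariant triangle $d,c,w\ge0$. Its only equilibrium there is $(d,c)=(\frac14,\frac18)$. All solutions converge to it by the Poincar\'e--Bendixson theorem.

Now apply \eqref{eq:ctrl} with $\beta=\lambda=\gamma=1$, $f=mw$, $g=d+c$ and $\eps\delta_0\le1/320$. Start from $m=19$, $d=1$ and $s=q=c=0$. As long as $m\ge16$, we have $\eps\dot w\le1-16w$ and $\eps\dot c\le w-c$, so $w,c,q\le1/16$. The quantity $y=m+d+c-s$ then satisfies
\[
\eps\dot y=r-q-\eps\delta_0(m-s)\ge\tfrac1{16}-\eps\delta_0y,\qquad y(0)=20 .
\]
Hence $y\ge20$ and $m\ge19$, so these bounds persist forever. The pool is locked in the inactive complex, and $T\le r/2$ for all time, however small $\eps$ is.

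\section{Discussion and future work}

For resources that are acquired in one step and released together, fast local regulation of production rates reproduces exactly the attainable nominal trajectories. The only condition is an additive budget for each pool, and the topology of the prescribed regulation plays no further role. Strictly within the budget, stable equilibria and oscillations are also retained over an infinite horizon, up to a vanishing error.

These results concern the controller \eqref{eq:ctrl}. They do not extend the theorems of \cite{QD} for the controller \eqref{eq:old} or for general monotone subsystems. Because it regulates production, \eqref{eq:ctrl} does not compensate for changes in protein decay. We have also assumed fixed pool sizes, a constant sensor decay rate, and slow changes in transcription. Growth feedback, competition for proteases, and fast competition for polymerase are therefore not covered.

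Three mathematical questions remain. With several pools, our proof gives a constant $C_\eta$ that is exponential in $1/\eta$, compared with $C/\eta$ in Proposition~\ref{prop:static}, and we do not know the optimal dependence. We have not treated stochastic reactions with several pools. Finally, it would be useful to characterize the multi-step acquisition mechanisms that avoid the deadlock of the last example.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:sq}}\label{app:sq}

Since $0\le T_i\le\Gamma\bar R$, we have $q_i\le\max(q_i(0),\Gamma\bar R)$, and $q_i\le\Gamma\bar R+1$ for large $t$. Let $\sigma_i=s_i/\beta_i+q_i/\gamma_i+\Gamma^2c_i$. Then
\[
\eps\dot\sigma_i=T_i+\Gamma^2(f_i-g_i)-\frac{\lambda_im_is_i}{\beta_i}-\eps\Big(\delta_0+\frac{\dot\beta_i}{\beta_i}\Big)\frac{s_i}{\beta_i}.
\]
Assumption~\ref{as:unc} gives $T_i\le\Gamma c_i\le\Gamma^2g_i$ and $f_i\le\Gamma m_i$. Therefore
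\[
\eps\dot\sigma_i\le m_i\Big(\Gamma^3-\frac{s_i}{\Gamma\beta_i}\Big)-\frac{\eps\delta_0}{2}\,\frac{s_i}{\beta_i}.
\]
Suppose that $q_i\le\bar q$ from some time on, and put $\bar\sigma=\Gamma^4+\bar q/\gamma_i+\Gamma^2\bar R$. From that time on, $\sigma_i\ge\bar\sigma$ implies $s_i/\beta_i\ge\Gamma^4$, and hence $\dot\sigma_i\le-\delta_0\Gamma^4/2$. So $\sigma_i$ never exceeds the larger of $\bar\sigma$ and its starting value, and it is eventually at most $\bar\sigma$. As $s_i\le\Gamma\sigma_i$, the two claims follow from the two bounds on $q_i$.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:drift}}\label{app:drift}

If $a_{kj}\ge1$, then $f_j\le\Gamma m_jw_k$. Together with $g_j\ge c_j/\Gamma$, this gives $\eps\dot w_k\ge(1-w_k)/\Gamma-\phi(t)w_k$ for a locally bounded function $\phi$. Hence $w_k(t)>0$ for all $t>0$. Since also $\xi_i\ge1$, the function $V$ has the stated regularity.

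For host species, set $\xi_j=1$. For $t>0$ define
\[
\ell_j=\log\xi_j\ge0,\qquad \pi_k=-\log w_k\ge0,\qquad u_j=\ell_j-\sum_ka_{kj}\pi_k ,
\]
so that $e^{u_j}=\xi_j\prod_kw_k^{a_{kj}}$. We write $\rho=\rho(r)$ and assume $\rho\le2$.

\emph{Step 1: The derivative of $V$.} Using \eqref{eq:xi} and $\eps R_k\dot w_k=\sum_ja_{kj}(g_j-f_j)$, we find
\[
\eps\dot V=\sum_{i\le N}\Big(\frac{r_i}{\theta_i}-c_i\Big)\ell_i+\Gamma\sum_j(g_j-f_j)u_j
-\sum_{i\le N}\frac{\eps e_i\ell_i}{\theta_i}-\Gamma\sum_{i\le N}c_i\frac{\eps\dot\xi_i}{\xi_i}.
\]
By \eqref{eq:be}, $e_i\ge0$ unless $m_i\le C$, and in that case both $e_i$ and $\ell_i$ are bounded. So $-\eps e_i\ell_i\le C$. Since $\rho\le2$, the demand is bounded, and $|\eps\dot\xi_i|\le C(1+m_i)\le C\xi_i$. Consequently,
\begin{equation}\label{eq:s1}
\eps\dot V\le C+\sum_{i\le N}\Big(\frac{r_i}{\theta_i}-c_i\Big)\ell_i+\Gamma\sum_j(g_j-f_j)u_j .
\end{equation}

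\emph{Step 2: The duality gap.} Put $\hat c_i=r_i/(\theta_i\max(1,\rho))$ for $i\le N$, and $\hat c_j=0$ for $j>N$. Then
\[
0\le\hat c_j\le\bar R,\qquad \frac{r_i}{\theta_i}=\hat c_i+[\rho-1]_+\hat c_i,\qquad \sum_ja_{kj}\hat c_j\le R_k\big(1-[1-\rho]_+\big).
\]
We substitute $\ell_j=u_j+\sum_ka_{kj}\pi_k$ and use $\sum_ja_{kj}c_j=R_k(1-w_k)$ to obtain
\[
\sum_j(\hat c_j-c_j)\ell_j\le\sum_kR_k\pi_k\big(w_k-[1-\rho]_+\big)+\sum_j\big(\bar R[u_j]_++c_j[u_j]_-\big).
\]
Here $w_k\pi_k\le1$. Also, $\ell_i\le[u_i]_++\bar a\sum_kR_k\pi_k$ for every $i$, so
\[
\sum_kR_k\pi_k\ge\frac1{\bar a}\Big(\log|\xi|-\sum_j[u_j]_+\Big).
\]
Let $M=\bar R+1/\bar a$, and recall that $\ell_j=0$ for host species. Combining these estimates gives
\begin{equation}\label{eq:s2}
\sum_{i\le N}\Big(\frac{r_i}{\theta_i}-c_i\Big)\ell_i\le C+\Big(N\bar R[\rho-1]_+-\frac{[1-\rho]_+}{\bar a}\Big)\log|\xi|
+\sum_j\big(M[u_j]_++c_j[u_j]_-\big).
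\end{equation}

\emph{Step 3: The dissipation.} We show that, for every $j$,
\begin{equation}\label{eq:s3}
\Gamma(g_j-f_j)u_j+M[u_j]_++c_j[u_j]_-\le C .
\end{equation}
Suppose first that $u_j\le0$. Every species satisfies $m_j\le\Gamma\xi_j$, so $f_j\le\Gamma^2e^{u_j}$. Since $\Gamma g_j\ge c_j$, the left side of \eqref{eq:s3} is at most $\Gamma^3|u_j|e^{-|u_j|}\le\Gamma^3$.

Suppose next that $u_j>0$. Then $j\le N$. By \eqref{eq:xi} and $m_j\ge0$, we have $m_j\ge(\xi_j-2L)/\Gamma$. Because $w_k\le1$, it follows that $f_j\ge\Gamma^{-2}(e^{u_j}-2L)$. Since $g_j\le\Gamma\bar R$, the left side of \eqref{eq:s3} is at most
\[
\Big(\Gamma^2\bar R+\frac{2L}{\Gamma}+M-\frac{e^{u_j}}{\Gamma}\Big)u_j ,
\]
which is bounded above on $u_j>0$. This proves \eqref{eq:s3}.

Inequalities \eqref{eq:s1}, \eqref{eq:s2} and \eqref{eq:s3} together give \eqref{eq:drift}.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:bar}}\label{app:bar}

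Fix $t$, and let $S$ be the set of times $t'\le t$ with $y(t')\le\bar y$. If $S$ is empty, then $\psi\le\phi$ on $[0,t]$ and the claim is immediate. Otherwise let $t_0=\sup S$, so that $\psi\le\phi$ on $(t_0,t]$. For every $t'\in S$,
\[
y(t)\le\bar y+\int_{t'}^{t_0}\psi+\int_{t_0}^t\phi+2\bar\nu .
\]
Letting $t'\to t_0$ within $S$ proves the claim.\hfill$\blacksquare$

\end{document}
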